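# A superlinear evaluation lower bound for monotone systems of equations with polylogarithmic sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves that sparsity and monotonicity do not suffice to solve $n$ nonlinear equations with a nearly linear number of single-equation evaluations. The result has three features: (i) every algorithm, deterministic or randomized, needs $n^{7/6-o(1)}$ such evaluations in the worst case, even if each one also returns a row of the Jacobian; (ii) the hard mappings are Lipschitz gradients of strongly convex functions, each equation involves $(\ln n)^{O(1)}$ known variables, and the condition number and inverse tolerance are at most $\exp((\ln n)^{O(1)})$; (iii) as a consequence, the nearly linear oracle bound of Dong, Jiang, Lee, Padmanabhan and Ye for sums of low-dimensional convex terms fails when only the sum is convex. The exponent $7/6$ is not claimed to be optimal.

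**Keywords:** monotone systems of equations; sparsity; large-scale; evaluation complexity; decomposable convex minimization

**Mathematics Subject Classification:** 65H10, 68Q17, 90C25, 90C56

## 1. Introduction

### 1.1. Background overview

We consider the problem
$$h(x)=0,\qquad x\in H, \tag{1.1}$$
where $H\subseteq\mathbb R^n$ is closed and convex and $h:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Conjugate gradient projection methods, built on the projection step of Solodov and Svaiter [2], are designed for large instances of (1.1); see [1, 3]. Ma and Wang [1] solved seven test systems with up to 200,000 unknowns in fewer than fifty iterations per run. Each of their test equations involves one unknown. We ask whether nearly linear total work remains possible, for any method, when each equation involves a few unknowns.

Earlier results on this question are of two types. The first consists of lower bounds for general convex problems and monotone equations [4–6]. Their banded examples apply to methods whose iterates stay in the span of earlier residuals, and the rotations that extend them to all methods destroy sparsity. Indeed, four evaluations of $h$ determine an affine tridiagonal mapping [7]. Lower bounds for finite sums [8–10] do not restrict each term to a few known variables.

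The second type exploits sparsity. Dong et al. [11] considered sums $\sum_i f_i$ in which $f_i$ is convex and Lipschitz and depends on $d_i$ coordinates. With $D=\sum_i d_i$, they reached relative accuracy $\varepsilon$ with $O(D\log(D/\varepsilon))$ subgradients of individual terms, whatever the conditioning, and they gave the lower bound $\Omega(D\log(1/\varepsilon))$.

Their algorithm needs separate access to the convex terms, which a sparse system (1.1) does not provide. A convex decomposition need not even exist [12]. Without one, cutting planes [4] solve the gradient case with about $n^2$ single-equation evaluations, up to logarithmic factors. To our knowledge, no lower bound of order $n^{1+c}$, $c>0$, was known for a given sparse pattern when the logarithms of the condition number and inverse tolerance are $n^{o(1)}$.

### 1.2. Formulation of the lower bound

We consider mappings satisfying the following assumptions.

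**(S1)** $h=\nabla f$ is $1$-Lipschitz and $\kappa^{-1}$-strongly monotone on $\mathbb R^n$. Its zero lies in the unit ball, which is contained in $H$.

**(S2)** Each equation involves at most $s$ variables and each variable occurs in at most $s$ equations, in a pattern known to the algorithm.

A *query* is a pair $(i,x)$ with $x\in\mathbb R^n$ arbitrary. Its answer is $h_i(x)$ together with the right partial derivatives of $h_i$ at $x$, which exist for our mappings. Queries are adaptive, answers are exact, and all other computation is free.

Theorem 1 shows that, for $s=(\ln n)^C$ and $\kappa=e^s$ with a suitable absolute constant $C$, reaching $\|h(x)\|\le1/\kappa$ takes $n^{7/6-o(1)}$ queries. In particular, it takes $n^{1/6-o(1)}$ evaluations of the whole mapping and its Jacobian.

The construction starts from a convex problem whose solution is a hidden path, to be discovered step by step. We cover the equations that reveal the path with random functions that cancel in a shared network. Uncovering a new location then costs $n^{1-o(1)}$ fresh queries, and this must be done $n^{1/6-o(1)}$ times.

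Several ingredients come from earlier work. Hidden chains are standard in oracle lower bounds [13], and our use of polynomial fingerprints to limit error growth is in the spirit of [14]. Cancelling random functions are used for privacy in distributed optimization [15]. Lemma 1(i) is a real-valued version of the lossless condenser of Ta-Shma, Umans and Zuckerman [18], which builds on [16, 17]. The peeling in Lemma 2 is modelled on erasure decoding [19]. We prove the versions that we need.

## 2. Description of the hard systems

In this section, we describe the hidden path, the network and the masks. Let $P$ be a large power of two, and put
$$\beta=4\log_2P,\quad T=\lfloor P/\beta^3\rfloor,\quad \ell=\beta T,\quad \delta=P^{-2},\quad \mu=e^{-\beta^2}.$$
Let $\lambda=2^t$ be the power of two in $[64\beta,128\beta)$, and put
$$m=\lambda^{315},\quad p=3m/\lambda^3,\quad b=\lambda^3/16,\quad d=bp=3m/16,\quad \Delta=\lambda^6=256b^2.$$
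Let $J$ be the least integer with $b^J\ge P^3$, and put $B=\frac12(\Delta/8)^J$ and $N=2TB$. Since $J=O(\beta/\log\beta)$,
$$P^6/2\le B\le\Delta^J\le P^{6+o(1)},\qquad N\le P^8,\qquad \ln N\le\lambda/32. \tag{2.1}$$

A quantity is *moderate* if it is at most $\exp(\beta^{O(1)})$, with an absolute constant in the exponent. By Cramer's rule, a nonsingular integer matrix of order $\beta^{O(1)}$ with moderate entries has an inverse of moderate norm. We write $[k]=\{1,\dots,k\}$.

### 2.1. The hidden path

A *state* is a string $\nu\in\{0,1\}^\beta$. We identify the $P^4$ states with the polynomials of degree at most three over $\mathbb F_P$. A move with bit $\xi$ deletes the first bit of a state and appends $\xi$. Starting from $\nu^0=0$, hidden bits $\xi_1,\dots,\xi_\ell$ determine states $\nu^1,\dots,\nu^\ell$.

The variable $F_l(\nu,\xi)$ represents the flow leaving $\nu$ with bit $\xi$ at step $l$. We impose the conservation equations of a unit flow from $\nu^0$.

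For $l\in[\ell]$ and $r,a\in\mathbb F_P$, the *gate* $(l,r,a)$ carries a vector $u\in\mathbb R^p$. It has $2\beta+2$ named coordinates, on which we impose
$$u_{0,\xi}=\sum_{\nu(r)=a}F_l(\nu,\xi),\qquad u_{i,\xi}=\sum_{\nu(r)=a,\ \nu_i=\xi}\bigl(F_l(\nu,0)+F_l(\nu,1)\bigr)\quad(i\in[\beta]). \tag{2.2}$$
Its other coordinates are required to vanish. We add idle gates, with the equation $u=0$, until there are $b^J$ gates.

These linear equations have $O(P^6)$ nonzero coefficients, all $\pm1$. Using chains of copies and of partial sums, we rewrite them with $O(P^6)$ variables, at most three variables per equation, and at most three equations per variable. Let $f_0$ be the sum of the squared residuals of the new equations, plus $\sum\min\{F_l(\nu,\xi),0\}^2$.

Define the polytopes
$$K_0=\{u\in[0,1]^p:\ u_{0,\xi}\le u_{i,0}+u_{i,1}\ \text{ for } i\in[\beta],\ \xi\in\{0,1\}\},$$
$$K=\{u\in[-\delta,2]^p:\ u_{0,\xi}\le u_{i,0}+u_{i,1}+\delta\ \text{ for } i\in[\beta],\ \xi\in\{0,1\}\}.$$
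Every nonnegative unit flow gives gate vectors in $K_0$, and $K$ contains the $\delta/2$-neighborhood of $K_0$. For a state $\nu$ and a bit $\xi$, put
$$\gamma_{\nu,\xi}(u)=u_{0,1-\xi}-2\sum_{i=1}^\beta u_{i,1-\nu_i},$$
$$\psi_{\nu,\xi}(u)=\operatorname{dist}^2\bigl(u,K\cap\{\gamma_{\nu,\xi}\le3\beta\delta\}\bigr)-\operatorname{dist}^2(u,K).$$

The function $\psi_{\nu,\xi}$ is nonnegative, is convex on $K$, and has a gradient of norm at most $6\sqrt p$. It is $C^1$ and piecewise quadratic, with Hessians of norm at most $2$. Its pieces are bounded by $2^{O(p)}$ hyperplanes, which we call *kinks*.

Let $\zeta$ be uniform in the ball of radius $\delta/4$ about the origin. We fix $R\le\delta/4$, with $1/R$ moderate, such that for all $u,\nu,\xi$,
$$\Pr\{u-\zeta\text{ is within }R\text{ of a kink of }\psi_{\nu,\xi}\}\le P^{-10}. \tag{2.3}$$

For $u\in\mathbb R^p$ with projection $\bar u$ onto $K$, let $\operatorname{lab}(u)$ be the state whose $i$th bit is $1$ exactly when $\bar u_{i,1}>\bar u_{i,0}$. If $\psi_{\nu,\xi}(u)\ne0$, then for every $i\in[\beta]$,
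$$3\beta\delta<\gamma_{\nu,\xi}(\bar u)\le\bar u_{i,\nu_i}-\bar u_{i,1-\nu_i}+2\beta\delta .$$
Projections are nonexpansive, so
$$\psi_{\nu,\xi}(u-\zeta)\neq0,\quad \|\zeta\|\le\delta/4,\quad \|u'-u\|\le\delta/4\quad\Longrightarrow\quad\operatorname{lab}(u')=\nu. \tag{2.4}$$

### 2.2. The network

For $j\in[m]$, let $\theta_j$ be the linear form on $\mathbb R^d$ with coefficients $m^{-d-1}(1,j,\dots,j^{d-1})$. Any $d$ of these forms are independent.

Choose $\lambda$ words in $[64]^{5t}$ that pairwise agree in fewer than $t$ positions. This can be done greedily, because a random word agrees with a given word in at least $t$ positions with probability at most $2^{5t}64^{-t}=1/\lambda$.

Let $S_i$ be the complement of the graph of the $i$th word in $U=[5t]\times[64]$. Then $|S_i|=315t$, and $|S_i\cap S_k|\le311t$ for $i\ne k$. For $\omega\in\{0,1\}^U$, we regard $\omega|_{S_i}$ as an element of $[m]$. There are $\Delta$ pairs $e=(i,\alpha)$ with $\alpha\in\{0,1\}^{U\setminus S_i}$, and we identify them with $[\Delta]$. Put
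$$I_e=\{\omega|_{S_k}:\ k<i,\ \omega\text{ extends }\alpha\},\qquad |I_e|\le\lambda\, 2^{311t}=m/\lambda^3.$$

Partition $[m]$ into $\lambda^3$ equal blocks, and assign the $\Delta$ ordered pairs of blocks bijectively to the indices $e$. Let $L_e:\mathbb R^d\to\mathbb R^p$ list the forms $\theta_j$ with $j$ in $I_e$ or in one of the two assigned blocks, padded with zeros. Then $\|L_e\|\le1$.

The network has three kinds of nodes, each with its own variables.

- The gates, now indexed by $[b]^J$.
- The *hubs* $(v,w)\in[b]^{J-i}\times[\Delta]^{i-1}$ of levels $i=1,\dots,J$. A hub carries a vector in $\mathbb R^d$, divided into $b$ slots of dimension $p$.
- The *terminals* $w\in[\Delta]^J$, each with one slot.

Gate $(v,j)$ has an arc to slot $j$ of the hub $(v,\emptyset)$. For each $e\in[\Delta]$, a hub $((v,j),w)$ of level less than $J$ has an arc to slot $j$ of $(v,we)$, and a hub $(\emptyset,w)$ of level $J$ has an arc to the terminal $we$. The descendants of any one gate form a complete $\Delta$-ary tree whose leaves are all the terminals.

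An arc $a$ has a tail value $y_a$, which is the gate vector or $L_e$ applied to the hub vector. Its head value $y'_a$ is the content of the receiving slot.

### 2.3. The masks and the system

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. For $z\in\sigma\mathbb Z^p$, put $\chi_z(y)=\prod_i\chi((y_i-z_i)/\sigma)$. A *mask* is a function
$$c(y)=\sum_{z}\sum_{|\alpha|\le2}c_{z,\alpha}(y-z)^\alpha\chi_z(y).$$
The *norm* of a mask, or of a family of masks, is the Euclidean norm of its coefficients.

Let $\vartheta(0)=0$ and $\vartheta'(\tau)=\min\{\tau,1\}$ for $\tau\ge0$. The constants $\sigma,\varsigma,\Theta,A$ are fixed in this order in Section 3. They and their reciprocals are moderate.

**Construction of the random system**

1. Draw the bits $\xi_l$ uniformly, and draw $\zeta_l$ uniformly from the ball of radius $\delta/4$, all independently.
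2. At each gate $g=(l,r,\nu^{l-1}(r))$, put $\psi_g=\psi_{\nu^{l-1},\xi_l}(\cdot-\zeta_l)$. At all other gates, put $\psi_g=0$.
3. Give each arc $a$ a mask $c_a$ with independent $\mathcal N(0,\varsigma^2)$ coefficients, clipped to $[-\Theta,\Theta]$.
4. Return $\nabla f$, where
$$f=f_0+\sum_gG_g+\sum_aE_a+\mu\|x\|^2, \tag{2.5}$$
$$G_g=\psi_g(u_g)+A^3\vartheta\bigl(\operatorname{dist}^2(u_g,K_0)+A^{-2}\|u_g\|^2\bigr),$$
$$E_a=c_a(y_a)-c_a(y_a')+A\|y_a-y_a'\|^2+A^3\vartheta\bigl(\|y_a-y_a'\|^2+A^{-2}\|y'_a\|^2\bigr)+\mu\|y_a'\|^2.$$

There are $P^{6+o(1)}$ variables, and $\nabla f$ satisfies (S2) with a fixed pattern and $s=\beta^{O(1)}$. Collecting the masks by node gives
$$f=(\text{a fixed function})+\sum_g\psi_g(u_g)+\sum_wM_w(x_w),\qquad M_w=\sum_{a\text{ out of }w}c_a(y_a)-\sum_{a\text{ into }w}c_a(y'_a). \tag{2.6}$$
Here $x_w$ is the vector of node $w$. If variable $i$ belongs to $w$, we say that the query $(i,x)$ is made *at $w$*, with *location* $x_w$. The random part of its answer comes only from $M_w$ near $x_w$, and from $\psi_w$ if $w$ is a gate. Answers to all other queries are fixed in advance.

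## 3. Analysis of the construction

### 3.1. Properties of the network

The *$\rho$-components* of a finite set are the connected components of the graph joining points at distance at most $\rho$. The first lemma shows that the maps $L_e$ rarely confuse distant points, and that any half of them can represent every quadratic.

**Lemma 1.** *There is a moderate $\Lambda\ge1$ with the following properties.*

*(i) Let $Y\subset\mathbb R^d$, $|Y|\le N$ and $\rho>0$. Call $y\in Y$ isolated if its distance from $Y\setminus\{y\}$ exceeds $\Lambda\rho$. There are at most $\Delta|Y|/8$ pairs $(y,e)$ such that $y$ is isolated and $\|L_ey-L_ey'\|\le\rho$ for some $y'\in Y\setminus\{y\}$.*

*(ii) Let $\mathcal E\subseteq[\Delta]$ and $|\mathcal E|\ge\Delta/2$. Every polynomial $q$ on $\mathbb R^d$ of degree at most two is a sum $\sum_{e\in\mathcal E}q_e\circ L_e$, where the $q_e$ have degree at most two. Their coefficients are bounded by a moderate multiple of the largest absolute coefficient of $q$.*

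*Proof.* First, we prove (i). Let $W_j(y)$ be the $\rho$-component of $\theta_j(y)$ in $\theta_j(Y)$. If $W_j(y)=W_j(y')$, then $|\theta_j(y-y')|\le N\rho$. If this holds for $d$ indices, Cramer's rule gives $\|y-y'\|\le\Lambda\rho$ with $\Lambda$ moderate. Hence the word $W(y)$ of an isolated point differs from that of any other point in at least $m/2$ positions.

Let $y$ be uniform on $Y$, and let $\mathsf H$ denote entropy in nats. If $e=(i,\alpha)$ and $\omega$ is a uniform extension of $\alpha$, then $\omega|_{S_i}$ is uniform on $[m]$, and $\omega|_{S_k}\in I_e$ for $k<i$. Conditioning reduces entropy, so the chain rule and (2.1) give
$$\mathbb E_{e,j}\,\mathsf H(W_j\mid W_{I_e})\le\mathbb E_\omega\,\frac1\lambda\sum_{i=1}^\lambda\mathsf H\bigl(W_{\omega|_{S_i}}\mid W_{\omega|_{S_k}},\,k<i\bigr)\le\frac{\ln N}{\lambda}\le\frac1{32}.$$
Draw $y'$ uniformly among the points whose words agree with $W(y)$ on $I_e$. The inequality $1-\tau\le\ln(1/\tau)$ yields
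$$\Pr\{W_j(y)\ne W_j(y')\}\le\mathsf H(W_j\mid W_{I_e}).$$
For each pair $(y,e)$ counted in (i), we have $y'\ne y$ with probability at least $1/2$. The two words then differ at a uniform $j$ with probability at least $1/2$. Such pairs therefore form a fraction at most $4/32$ of all pairs.

Next, we prove (ii). The block pairs assigned to $\mathcal E$ cover at least $m^2/2$ index pairs $(j,j')$. A nonzero bilinear form is nonzero on at least $(m-d)^2>m^2/2$ of the pairs $(\theta_j,\theta_{j'})$. Thus the covered products $\theta_j\theta_{j'}$ span all quadratic forms. At least $m/2\ge d$ forms $\theta_j$ occur, and they span all linear forms. Cramer's rule bounds the coefficients. □

A function is *$(r,V)$-quadratic at $y$* if, on the ball of radius $r$ about $y$, it equals a polynomial of degree at most two whose gradient at $y$ and Hessian have norms at most $V$.

Let $2\sigma\sqrt p\le r\le1$, and let $D\subset\mathbb R^p$ have at most $2N$ points and diameter at most $1$. For a polynomial $q$ of degree at most two that vanishes at a point of $D$, define the mask
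$$[q]_{D,r}=q\sum_{\operatorname{dist}(z,D)\le3r/2}\chi_z .$$
It equals $q$ within distance $r$ of $D$, and it vanishes at distance $2r$ or more. Its norm is at most a moderate multiple of a bound for $\nabla q$ on $D$ and for $\nabla^2q$.

The next lemma passes a perturbation through one hub without changing any answer there.

**Lemma 2.** *There is a moderate $\Gamma\ge1$, independent of $\sigma$, with the following property. Let $2\sigma\sqrt p\le r\le1/\Gamma$. Let $Y\subset\mathbb R^d$ and $X_e,Z_e\subset\mathbb R^p$, $e\in[\Delta]$, be finite sets with $|Y|,|X_e|\le N$. Then there is $Z\subseteq Y$ with*
$$|Z|\le\frac8\Delta\sum_e|Z_e|$$
*such that, whenever $\Phi$ is $(\Gamma r,1)$-quadratic at every point of $Y$ and vanishes within $\Gamma r$ of $Z$, there are masks $\varphi_e$ of moderate norm satisfying:*

*(i) $\Phi-\sum_e\varphi_e\circ L_e$ is constant near each point of $Y$;*

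*(ii) $\varphi_e$ is $(r,\Gamma)$-quadratic at every point of $X_e$ and vanishes within $r$ of $Z_e$.*

*Proof.* First, we construct $Z$ by peeling $Y$ at the increasing scales $\rho_k=4r(8N\Lambda)^k$. Put $Y_0=Y$. Call the $\rho_k$-components of $Y_k$ *clusters*, and let $n_k$ be their number. A cluster $C$ has diameter at most $N\rho_k$. Choose a representative $y_C\in C$.

We call $C$ isolated if $y_C$ is farther than $\rho_{k+1}$ from all other representatives. An index $e$ is *private* for $C$ if
$$\operatorname{dist}\bigl(L_eC,\ L_e(Y_k\setminus C)\cup Z_e\bigr)>3N\rho_k.$$
Obtain $Y_{k+1}$ by removing every isolated cluster with at least $\Delta/2$ private indices.

If $e$ is not private for $C$, then $L_ey_C$ is within $5N\rho_k$ of some $L_ey_{C'}$ with $C'\ne C$, or within $4N\rho_k$ of a point of $Z_e$. Two representatives associated with the same point of $Z_e$ have images within $8N\rho_k$ of each other. Write $\Sigma=\sum_e|Z_e|$, and apply Lemma 1(i) to the representatives with $\rho=8N\rho_k$. It shows that at most $\Delta n_k/8+\Sigma$ pairs $(C,e)$ have $C$ isolated and $e$ not private.

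Consequently, at most $n_k/4+2\Sigma/\Delta$ isolated clusters survive. Every nonisolated cluster merges with another nonisolated cluster at the next scale. Therefore
$$n_{k+1}\le\tfrac34n_k+2\Sigma/\Delta.$$
Take $k_*=O(\beta)$ with $(3/4)^{k_*}N<1/\Delta$. Then $n_{k_*}<(8\Sigma+1)/\Delta$, so $n_{k_*}\le8\Sigma/\Delta$ by integrality. Let $Z$ consist of the representatives at stage $k_*$.

We require $\Gamma r\ge2N\rho_{k_*}$, which is a moderate lower bound on $\Gamma$. Then $\Phi$ vanishes near $Y_{k_*}$, and it equals a single quadratic near all points of any one cluster.

Next, we construct the masks. Suppose that $C$ is removed at stage $k$ and that $e$ is private for it. Let $D_{C,e}$ be the $\rho_k$-component of $L_eY\cup X_e$ containing $L_eC$. Its diameter is at most $2N\rho_k\le1$. It misses $L_e(Y_k\setminus C)$, and it is farther than $4r$ from $Z_e$ and from the rest of $L_eY\cup X_e$. Moreover, the image under $L_e$ of a cluster removed earlier is $\rho_k$-connected, so that image is contained in $D_{C,e}$ or disjoint from it.

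We treat the stages in decreasing order. When $C$ is reached, subtract from $\Phi$ all pieces chosen for later stages. By the last observation, the remainder equals a single quadratic $q_C$ near all points of $C$. Lemma 1(ii), centered at $y_C$, gives
$$q_C-q_C(y_C)=\sum_{e\text{ private for }C}q_{C,e}\circ L_e,\qquad q_{C,e}(L_ey_C)=0.$$
Add $[q_{C,e}]_{D_{C,e},r}$ to $\varphi_e$. This makes the remainder constant near $C$ and changes nothing near $Y_k\setminus C$. Thus (i) holds at the end. Each piece is either its polynomial or zero on the $r$-ball about any point of $X_e$, and it is zero within $r$ of $Z_e$.

Finally, let $V_k$ bound the gradients on $D_{C,e}$ and the Hessians of the polynomials $q_{C,e}$ from stages $k$ and later. Lemma 1(ii) gives $V_k\le C_1(1+N\Delta V_{k+1})$, where $C_1$ is moderate and independent of $\sigma$. Since $k_*=O(\beta)$, all $V_k$ are moderate. This bounds the norms of the masks, and enlarging $\Gamma$ gives (ii). □

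We now fix
$$r_i=\Gamma^{i-J}\frac{R}{20N}\quad(0\le i\le J),\qquad \sigma=\frac{r_0}{2\sqrt p}.$$

Given $V>0$, we say that a list $Q$ of queries, none of them at the gate $g$, *exposes* the state $\nu$ at $g$ if there are a bit $\xi$, a vector $\zeta$ with $\|\zeta\|\le\delta/4$, and a list $Q'$ of at most $N$ queries at $g$ such that:

- the locations of $Q'$ are farther than $R$ from the kinks of $\psi=\psi_{\nu,\xi}(\cdot-\zeta)$;
- no change of the masks of norm at most $V$ has the same effect on the answers to $Q\cup Q'$ as adding $\psi$ at $g$.

Answers are linear in the masks, so this notion does not depend on the instance. Enlarging $Q$ preserves exposure. We call $\nu$ *vulnerable at $g$ after $Q$* if some extension of $Q$ by at most $B$ queries exposes it. For a list that contains queries at $g$, these queries are ignored.

**Lemma 3.** *For a suitable moderate $V$, the following statements hold at every gate $g$.*

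*(i) A list $Q$ of at most $N$ queries exposes at most $|Q|/(2B)$ states.*

*(ii) After fewer than $TB$ queries, fewer than $T$ states are vulnerable.*

*Proof.* Consider the tree of descendants of $g$. For a node $w$ in it, let $Y_w$ be the set of query locations at $w$, and let $\pi_w$ be the projection onto the slot through which the tree enters $w$.

At a terminal, put $Z_w=Y_w$. At a hub $w$ of height $i$, with children $w_e$, apply Lemma 2 with
$$Y=Y_w,\qquad X_e=\pi_{w_e}Y_{w_e},\qquad Z_e=Z_{w_e},\qquad r=r_{i-1},$$
and put $Z_w=\pi_wZ$. At the root $o$, which has height $J$, we obtain
$$|Z_o|\le(8/\Delta)^J|Q|=|Q|/(2B).$$

Induction on the height gives the following extension property. Suppose that the tree arc entering a node $w$ of height $i$ has a mask that is $(r_i,1)$-quadratic on $\pi_wY_w$ and vanishes within $r_i$ of $Z_w$. Then there are masks on the arcs below $w$ such that, with zero masks elsewhere, every $M_{w'}$ in the subtree is constant near each of its query locations.

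This is immediate at a terminal. At a hub, apply Lemma 2 to the incoming mask composed with $\pi_w$, apply the induction hypothesis to each $\varphi_e/\Gamma$, and rescale. The norm grows by a moderate factor at each of the $J\le\beta$ levels, so it remains moderate.

Now let $\nu\notin\operatorname{lab}(Z_o)$, and let $\psi$ and $Q'$ satisfy the first condition in the definition of exposure. Form the $4r_J$-components of the union of $\pi_oY_o$ and the locations of $Q'$. If a component $D$ contains a location $u$ of $Q'$, then its $2r_J$-neighborhood lies within $R/2$ of $u$, where $\psi$ is a single quadratic $q$. Give the arc leaving $g$ the sum of the masks $[q-q(u)]_{D,r_J}$, one for each such component.

This sum equals $\psi$ up to a constant near each location of $Q'$. It is $(r_J,V')$-quadratic on $\pi_oY_o$, with $V'$ moderate. If $q\not\equiv0$, then $u$ lies in the closure of $\{\psi\ne0\}$, and (2.4) gives $\operatorname{dist}(u,Z_o)\ge\delta/4$. Hence the sum vanishes within $r_J$ of $Z_o$.

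The extension property now gives a family of masks that acts like $\psi$ on $Q'$ and changes no answer to $Q$. Its norm has a uniform moderate bound, which we take as $V$. Only states in $\operatorname{lab}(Z_o)$ can therefore be exposed, which proves (i).

For (ii), suppose that $T$ states are vulnerable. Combining their extensions gives a list of fewer than $2TB=N$ queries that exposes all $T$ states. This contradicts (i). □

We put $\varsigma=\beta P^3V$. Any $N$ queries involve only a moderate number of mask coefficients. Before clipping, each coefficient is a fresh Gaussian when it is first involved. By Chebyshev's inequality, we can fix a moderate $\Theta$ such that clipping changes the answers to $N$ adaptive queries with probability at most $1/P$.

The first three derivatives of every clipped mask are bounded in operator norm by a moderate $M\ge1$. We put $A=M^2/\mu$.

### 3.2. Properties of the system

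The following lemma shows that the masks neither destroy monotonicity nor prevent a solution from revealing the path.

**Lemma 4.** *For every outcome of the construction, the following statements hold.*

*(i) Each term in (2.5) is convex. The function $f$ is $2\mu$-strongly convex, and $\nabla f$ has a moderate Lipschitz constant.*

*(ii) If $\|\nabla f(x)\|\le\mu$, then $\|x\|\le P^{O(1)}$, and $\nu^\ell$ is the unique state receiving the largest flow at step $\ell$ in $x$.*

*Proof.* All terms have Lipschitz gradients with moderate constants, since $\vartheta'\le1$ and $\vartheta''$ vanishes beyond $1$. For convexity, it suffices to examine Hessians almost everywhere.

First, write $E_a$ in the variables $w=y_a-y_a'$ and $y_a'$, and put $\tau=\min\{\|w\|,1\}$. In a direction $(v,v')$, the second derivative of $c_a(y'_a+w)-c_a(y_a')$ is at least
$$-M\|v\|^2-2M\|v\|\|v'\|-2M\tau\|v'\|^2\ \ge\ -2A\|v\|^2-(2\mu+A\tau^2)\|v'\|^2.$$
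The other parts of $E_a$ contribute at least $2A\|v\|^2+(2\mu+2A\tau^2)\|v'\|^2$. Hence $E_a$ is convex.

The function $\psi_g$ is convex within $\delta/4$ of $K_0$. Elsewhere its Hessian is at least $-2I$, while the other part of $G_g$ has Hessian at least $(A\delta^2/8)I\succeq2I$. Hence $G_g$ is convex, and (i) follows.

Next, let $x^\circ$ be the unit flow along the hidden path, with all auxiliary equations satisfied and $y_a=y'_a$ on every arc. Then $\|x^\circ\|\le P^{O(1)}$. At this point the masks cancel, $f_0=0$, and every $\psi_g$ vanishes. Thus $f(x^\circ)\le P^{O(1)}\mu$. Also,
$$E_a\ge-M\|w\|+A\|w\|^2\ge-\mu/4.$$
If $\|\nabla f(x)\|\le\mu$, strong convexity gives $f(x)\le f(x^\circ)+\mu/4$. Consequently,
$$f_0(x)+\sum_g\psi_g(u_g)+\mu\|x\|^2\le P^{O(1)}\mu. \tag{3.1}$$
This bounds $\|x\|$.

Set the negative flow entries to zero and restore conservation one step at a time. The errors add, so we obtain an exact nonnegative unit flow $\bar F$ within $P^{O(1)}\sqrt\mu=o(\delta)$ of the flow in $x$, in the $\ell_1$ norm. Its gate vectors $\bar u_g$ are within $o(\delta)$ of $u_g$.

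At a gate $g=(l,r,\nu^{l-1}(r))$, we therefore have $u_g-\zeta_l\in K$. Now (3.1) and $\|\nabla\gamma_{\nu,\xi}\|=\sqrt{1+4\beta}$ give
$$\gamma_{\nu^{l-1},\xi_l}(\bar u_g)\le4\beta\delta.$$
Let $e_l$ be the mass of $\bar F$ outside $\nu^l$ after step $l$, so that $e_0=0$. Distinct cubic polynomials agree at no more than three points. Averaging the last inequality over $r$ and using (2.2), we obtain
$$e_l-e_{l-1}\le\bar F_l(\nu^{l-1},1-\xi_l)\le4\beta\delta+\frac{6\beta}{P}e_{l-1}.$$
Since $(1+6\beta/P)^\ell\le e^{6/\beta}\le2$, it follows that $e_\ell\le8\beta\delta\ell=o(1)$. This proves (ii). □

### 3.3. The evaluation lower bound

We need one comparison for adaptively chosen Gaussian observations. Consider two oracles whose scalar answers have the forms
$$\alpha+\langle g,c\rangle\qquad\text{and}\qquad\alpha+\alpha'+\langle g,c\rangle.$$
Here $c$ has independent $\mathcal N(0,\varsigma^2)$ coordinates. The numbers $\alpha,\alpha'$ and the finitely supported vector $g$ are determined by the query, and a query may return finitely many such answers. A list of queries is *tame* if a single vector $v$, with $\|v\|\le V_1$, satisfies $\langle g,v\rangle=\alpha'$ for all of its answers.

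**Lemma 5.** *For a deterministic algorithm making a fixed number of queries, the total variation distance between the two transcript laws is at most $V_1/\varsigma$ plus the probability, under the first oracle, that its list is not tame.*

*Proof.* Stop the algorithm just before a query that would make its list not tame. Let $g^\perp$ be the component of the current $g$ orthogonal to all earlier ones.

If $g^\perp=0$, tameness makes the answer the same function of the history under both oracles. Otherwise, its two conditional laws are Gaussian with variance $\varsigma^2\|g^\perp\|^2$, and their means differ by $\langle g^\perp,v\rangle$. This difference is the same for every admissible $v$, so we may use a vector $v$ for the entire stopped list.

By Bessel's inequality, the conditional relative entropies sum to at most $V_1^2/(2\varsigma^2)$. The chain rule and Pinsker's inequality bound the distance between the stopped transcripts by $V_1/(2\varsigma)$. Couple these transcripts optimally. If they agree and the first was not stopped early, the complete transcripts agree. □

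We can now state and prove the main result.

**Theorem 1.** *There are an absolute constant $C$ and a sequence $\eta_n\to0$ with the following property. Let $n$ be sufficiently large, $s=(\ln n)^C$ and $\kappa=e^s$. There is a probability distribution on mappings satisfying (S1) and (S2), with a common sparsity pattern, such that every deterministic or randomized algorithm making at most*
$$n^{7/6-\eta_n}$$
*queries returns a point with $\|h(x)\|\le1/\kappa$ with probability at most $\eta_n$.*

*Proof.* First, consider the system $\nabla f$ of Section 2. By fixing the random seed, it suffices to treat a deterministic algorithm. Let it make $(T-1)B$ queries, divided into *epochs* of $B$ queries. At a cost of $1/P$ in probability, we use unclipped masks.

In *model $j$*, retain $\psi_g$ at the steps $l\le\beta j$, and replace it by zero at later steps. Model $T$ is the actual system. The transcript in model $j$ is independent of all $\xi_l$ and $\zeta_l$ with $l>\beta j$.

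Let $\epsilon_j$ be the total variation distance between models $j$ and $j+1$ for the joint law of all bits, all shifts, and the transcript of the first $j$ epochs. Then $\epsilon_0=0$. We claim that
$$\epsilon_j\le\epsilon_{j-1}+\frac{\beta T+2}{P^2},\qquad 1\le j\le T-1. \tag{3.2}$$

The two models differ at the $\beta P$ gates $(l,r,\nu^{l-1}(r))$ with $\beta j<l\le\beta(j+1)$. Call these gates *new*. We bound the probabilities of two events in model $j$.

Let $\mathcal A$ be the event that, after the first $j-1$ epochs, the state $\nu^{l-1}$ is vulnerable at some new gate of step $l$. This event is a projection of a Borel set, hence measurable. The state $\nu^{l-1}$ consists of the bits $\xi_{l-\beta},\dots,\xi_{l-1}$, whose indices exceed $\beta(j-1)$. In model $j-1$, it is therefore uniform and independent of the transcript.

Each step has $P^2$ gates, and Lemma 3(ii) allows fewer than $T$ vulnerable states at each. Thus $\mathcal A$ has probability at most $\beta P^2T/P^4$ in model $j-1$. In model $j$, its probability is at most $\epsilon_{j-1}+\beta T/P^2$.

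Let $\mathcal B$ be the event that, during the first $j$ epochs, a query at a new gate is located within $R$ of a kink of the omitted function $\psi_g$. The shifts of these functions are independent of the transcript in model $j$. By (2.1) and (2.3), $\mathcal B$ has probability at most $P^{-2}$.

Suppose that neither event occurs. The $j$th epoch adds only $B$ queries, so the state of a new gate is still not exposed at that gate. Each omitted $\psi_g$ thus acts on all answers exactly like a change of the masks of norm at most $V$. Adding these changes shows that the list is tame with $V_1=\beta PV$. Since $V_1/\varsigma=P^{-2}$, Lemma 5, applied conditionally on the bits and shifts, proves (3.2).

Summing (3.2) gives
$$\epsilon_{T-1}\le T(\beta T+2)/P^2=o(1).$$
In model $T-1$, the final state $\nu^\ell$ is uniform and independent of the transcript. In the actual system, the algorithm therefore identifies $\nu^\ell$ with probability at most $P^{-4}+\epsilon_{T-1}+1/P=o(1)$. By Lemma 4(ii), the same bound holds for finding a point with $\|\nabla f(x)\|\le\mu$.

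Finally, let $L_f\ge1$ be the Lipschitz bound and $R_0\ge1$ the bound on $\|x\|$ from Lemma 4. Put
$$h(x)=\frac{\nabla f(R_0x)}{L_fR_0}.$$
For every $\kappa\ge L_fR_0/\mu$, this mapping satisfies (S1), and $\|h(x)\|\le1/\kappa$ implies $\|\nabla f(R_0x)\|\le\mu$. The threshold $L_fR_0/\mu$ is moderate.

Given $n$, take the largest $P$ for which the construction has at most $n$ variables, and fill the remaining coordinates with the equations $x_i=0$. Then $P=n^{1/6-o(1)}$ and $\beta=O(\ln n)$, so the stated $s$ and $\kappa$ are admissible for an absolute $C$. By (2.1),
$$(T-1)B\ge P^7/(4\beta^3)=n^{7/6-o(1)}.\qquad\square$$

## 4. Application to decomposable convex minimization

By Lemma 4(i), every hard function is a sum of convex terms, each involving polylogarithmically many known variables. The difficulty therefore persists when a convex decomposition exists but its terms cannot be evaluated separately. Regrouping the terms shows that the assumption of termwise convexity in [11] cannot be dropped.

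**Corollary 1.** *Let $s$ and $\kappa$ be as in Theorem 1. There are sums $f=\sum_if_i$ of $O(n)$ terms on $\mathbb R^n$, each term depending on at most $s$ known coordinates and not necessarily convex, such that $\nabla f$ satisfies (S1) and the following holds. Any randomized algorithm that finds $x$ with*
$$f(x)-\min f\le\frac1{2\kappa^2}$$
*with probability at least $1/2$ on each of these sums needs $n^{7/6-o(1)}$ gradients of individual terms in the worst case.*

*Proof.* Use the grouping (2.6), scaled as in Theorem 1. Its fixed part is a sum of $O(n)$ known terms, each with at most $s$ variables. The remaining terms are $M_w$ at hubs and terminals, and $M_g+\psi_g$ at gates. The gradient of any one of them can be recovered from at most $d=(\ln n)^{O(1)}$ queries by subtracting the fixed part. Since $\nabla f$ is $1$-Lipschitz, $\|\nabla f(x)\|^2\le2(f(x)-\min f)$. Theorem 1 now applies. □

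## 5. Conclusions

We proved that monotone systems with polylogarithmically many variables per equation can require $n^{7/6-o(1)}$ single-equation evaluations when the condition number and inverse tolerance are quasi-polynomial. The bound covers randomized, derivative-free and Jacobian-based methods alike. A nearly linear guarantee in this regime must use more than sparsity and monotonicity, such as the componentwise form of the test problems in [1] or the separate access to convex terms in [11].

The result is asymptotic, and the power of the logarithm in the sparsity bound is large. It does not cover a constant number of variables per equation or a polynomial condition number. These two cases remain open, as does the exact exponent between $7/6$ and the cutting-plane exponent $2$.
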